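# Finite-sample order relations between cross-study and randomized validation

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cross-study validation; Study effect; Littlestone dimension; Labeling error; Sample complexity; Universal consistency.

*MSC 2010:* Primary 62H30; secondary 62C05, 68Q32.

*Abstract:* When distributions are learned without error, the cross-study validation (CSV) error rate is never below the randomized cross-validation (RCV) error rate. This is the basis for reading their difference as a study effect. We ask which learning rules keep this order, in expectation, when each of $n$ studies supplies only $N$ observations. We prove that the order is incompatible with distribution-free learning of a threshold on the real line. For all $n,N\ge2$, every rule that keeps it has worst-case error at least $1/2$ on noiseless thresholds, and on every class of infinite Littlestone dimension. With two studies, such a rule can uniformly beat chance exactly on the classes with positive margin. Nevertheless, universally consistent rules that keep the order exist for any number of studies and classes. For $M$ candidate classifiers on a finite feature space, the worst-case sample size under this constraint is $M^{\Theta(1/n)}$, up to polynomial factors in $n$ and logarithms, in place of the usual $\log M$.

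## 1. INTRODUCTION

Classifiers built from several studies are commonly validated in two ways. CSV leaves out one study at a time, and RCV leaves out random subsets of the pooled data. In practice CSV usually reports the worse performance, and the difference is attributed to heterogeneity among the studies (e.g., Bernau et al., 2014; Ma et al., 2014; Leinonen et al., 2024). Chang & Geman (2015) proved for two classes that the CSV error rate is at least the RCV error rate. Chang (2020) extended this to any number of classes through a partial order on classifiers, and proposed a theoretical study of the gap as a measure of the study effect.

Both theorems assume that training recovers the exact densities. With estimated densities, Chang (2020, Experiment 2) observed a run in which the order was reversed. One might hope that such reversals disappear on averaging, at least for a well-designed learning rule. Call a rule *coherent* if its expected CSV error is at least its expected RCV error for all study distributions. We obtain three main results.

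1. **Distribution-free learning is impossible, even for thresholds.** No coherent rule uniformly beats a coin toss on a class of infinite Littlestone dimension, whatever the sample size. Hence every rule that learns thresholds has a reversal in expectation. With two studies, we characterize the classes on which a coherent rule can uniformly beat chance.
2. **Finite problems have a polynomial price.** Coherent learning of $M$ classifiers can require about $M^{1/(2n-1)}$ training observations. On a finite feature space, about $M^{6/(n-1)}$ per study always suffice.
3. **Universal consistency is possible.** There are rules that are coherent at every sample size and converge to the Bayes error rate for every distribution.

To our knowledge, the two perfect-training theorems are the only earlier distribution-free results on this order for consistent classifiers. Finite-sample work on cross-validation has concentrated on its accuracy as an estimator (e.g., Afendras & Markatou, 2016; Nachum, Urbanke, & Weinberger, 2025). González & Abu-Mostafa (2015) showed the related fact that a given rule can benefit from a mismatched training distribution.

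Our question parallels that of Devroye, Györfi, & Lugosi (1996) on rules whose error decreases with the sample size. Pestov (2022) constructed a consistent rule of that kind, and Bousquet et al. (2022) showed that any rule can be made monotone at little cost. Our first result excludes any such conversion for coherence. Its conclusion resembles the theorem of Alon et al. (2019) on private learning, from which we borrow the use of Ramsey's theorem. The mechanism here is a differential inequality forced by coherence.

Section 2 defines coherence and gives the impossibility theorem. Section 3 treats sample sizes and consistency. Open questions are in Section 4, and all proofs are in the Appendix.

## 2. COHERENT LEARNING RULES

Consider an $m$-class problem on a feature space $\mathcal X$. There are $n\ge2$ independent studies. Study $j$ consists of $N\ge2$ independent observations from a distribution $P_j$ of $(X,Y)$. Put $k=(n-1)N$. A *rule* $A$ is any measurable, possibly randomized, procedure that turns $k$ observations into a classifier. Training observations are presented in random order.

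Write $\mathrm{Err}_P(f)=P(f(X)\ne Y)$. Let $\mathrm{Err}_P(A;Q)$ be the expected error on $P$ after training on $k$ independent draws from $Q$, and let $\mathrm{Err}_P(A)=\mathrm{Err}_P(A;P)$.

CSV is $n$-fold cross-validation with the studies as folds. RCV is $n$-fold cross-validation with a uniformly random partition of the pooled data into folds of size $N$. The two methods therefore have the same training size. Denote their expected error rates by $e_{CSV}$ and $e_{RCV}$, and set

$$\Gamma_A(P_1,\dots,P_n)=e_{CSV}-e_{RCV}.$$

This gap is zero when the studies have a common distribution.

**Definition.** *A rule $A$ is coherent for $(n,N)$ if $\Gamma_A(P_1,\dots,P_n)\ge0$ for all $P_1,\dots,P_n$.*

For two classes we use the labels $\pm1$. A distribution is *realizable* by a class $\mathcal H$ if some $f\in\mathcal H$ has error zero. The class *contains $W$ thresholds* if there are points $x_1,\dots,x_W$ and $f_1,\dots,f_W\in\mathcal H$ with $f_i(x_j)=1$ exactly when $i\le j$. By a theorem of Shelah, $\mathcal H$ has infinite Littlestone dimension if and only if it contains $W$ thresholds for every $W$ (see Alon et al., 2019, Theorem 3).

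**Theorem 1.** *Let $m=2$ and let $\mathcal H$ have infinite Littlestone dimension. For all $n,N\ge2$, every coherent rule satisfies*

$$\sup_P\mathrm{Err}_P(A)\ge\tfrac12,$$

*where the supremum is over finitely supported distributions realizable by $\mathcal H$.*

The theorem applies to thresholds on $\mathbf R$, and so to linear classifiers, decision stumps and trees. The rule need not output a member of $\mathcal H$.

Empirical risk minimization and the nearest neighbour rule learn noiseless thresholds with error $O(1/k)$ for every distribution. Consequently, for every $n$ and every sufficiently large $N$, there are studies on which their expected CSV error is strictly smaller than their expected RCV error. No modification that retains the learning guarantee can remove all such reversals.

### 2.1. Two studies

For $n=2$ the obstruction can be identified exactly. Say that $\mathcal H$ has *positive margin* if there are a map $\Phi$ from $\mathcal X$ to the unit ball of a Hilbert space, a number $\gamma>0$, and unit vectors $w_f$ such that $f(x)\langle w_f,\Phi(x)\rangle\ge\gamma$ for all $f\in\mathcal H$ and $x\in\mathcal X$.

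**Theorem 2.** *Let $m=n=2$ and $N\ge2$. Let $\mathcal X$ be countable and let $\mathcal H$ be closed under negation. There is a coherent rule whose supremum error over realizable distributions is less than $1/2$ if and only if $\mathcal H$ has positive margin.*

## 3. SAMPLE SIZES FOR COHERENT RULES

### 3.1. Outliers, labeling errors and a lower bound

Call a distribution $U$ *uninformative* if under $U$ the label is uniform and independent of $X$. Every $P$ can be written as $U_P+s_P$, where $U_P$ is the uninformative distribution with the same feature marginal. We call the signed measure $s_P$ the *signal* of $P$.

Training on $(1-t)U+tP$ models contamination by outliers. When $U=U_P$, it models uniform labeling errors. Coherence limits how quickly a rule can lose accuracy under either kind of corruption.

**Proposition 1.** *Let $A$ be coherent, let $U$ be uninformative, and put $\kappa=2n-2-2/N$. For every $P$ and $t\in[0,1]$,*

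$$\mathrm{Err}_P\{A;(1-t)U+tP\}\le t^{\kappa+1}\,\mathrm{Err}_P(A)+(1-t^{\kappa+1})\,\mathrm{Err}_P(A;U).$$

The exponent is less than $2n-1$ however large $N$ is. An accurate coherent rule must therefore extract some information from data that are almost pure noise. A second-moment argument, of the kind used for statistical query lower bounds (Blum et al., 1994), turns this into a bound on the sample size.

For $m=2$, let $g(S;x)\in[-1,1]$ be the mean prediction at $x$ given the training sample $S$. Fix a feature distribution $\mu$ and define

$$\mathcal K(x,x')=E\{g(S;x)g(S;x')\},$$

where $S$ has features drawn from $\mu$ and independent fair labels.

**Theorem 3.** *Let $m=2$, let $A$ be coherent, and put $R=(e\,k^{2n-1})^{1/2}$.*

*(a) Suppose $\mathrm{Err}_P(A)\le\mathrm{Err}_P(f)+\epsilon$ for every $P$ with marginal $\mu$. Then $f$ is within $L^1(\mu)$-distance $2\epsilon$ of the ball of radius $R$ in the reproducing kernel Hilbert space of $\mathcal K$.*

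*(b) Let $f_1,\dots,f_M$ be classifiers that are orthogonal in $L^2(\mu)$, and let $P^{(i)}$ be the law of $(X,f_i(X))$ with $X\sim\mu$. Then*

$$\max_i\mathrm{Err}_{P^{(i)}}(A)\ge\frac12-\frac{R}{2\sqrt M}.$$

**Remark 1:** The bound is restrictive for linear classifiers even when $\mu$ is known. Let $\mu$ be uniform on $\{-1,1\}^d$, and let $j\le\min\{d,1/(32\epsilon^2)\}$ be odd. Each product of $j$ coordinates has correlation at least $(2j)^{-1/2}$ with their majority or its negative (O'Donnell, 2014, Section 5.3). These products are orthogonal. By (b), a coherent rule that always comes within $\epsilon$ of the best linear classifier needs

$$k^{2n-1}\ge\frac1{8ej}\binom dj .$$

Without coherence, $k=O(d/\epsilon^2)$ suffices.

### 3.2. An upper bound

The next theorem holds for any number of classes. It shows that an exponent of order $1/n$ is correct.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be finite, let $\mathcal H$ consist of $M$ classifiers, and let $m,n\ge2$ and $0<\epsilon<1/2$. If*

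$$N\ge(mM)^{6/(n-1)}\left\{\frac{n\log(mM|\mathcal X|)}{\epsilon}\right\}^{C},$$

*then there is a coherent rule $A$ such that*

$$\mathrm{Err}_P(A)\le\min_{f\in\mathcal H}\mathrm{Err}_P(f)+\epsilon\qquad\text{for every }P.$$

*Its gap is strictly positive whenever the signals of the studies are not all equal.*

The rule uses exponential weights (Littlestone & Warmuth, 1994) at a random temperature, whose distribution depends on $n$. The weights are estimated with very small bias by Taylor expansion over separate batches, a device from functional estimation (e.g., Nemirovski, 2000). We also use cyclic shifts of the labels, as do Bousquet et al. (2022).

**Remark 2:** Let $\mathcal H$ be the $M=2^d$ products of subsets of coordinates on $\{-1,1\}^d$. Let $N^*$ be the least study size at which a coherent rule attains excess error $1/4$ for every distribution. Theorems 3 and 4 give

$$\frac1{n-1}\Big(\frac M{4e}\Big)^{1/(2n-1)}\le N^*\le(2M)^{6/(n-1)}(nd)^{C}.$$

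Thus the number of studies needed for a total sample size polynomial in $d$ has exact order $d/\log d$. An unconstrained rule needs only $O(d)$ observations.

### 3.3. Universal consistency

Theorem 1 excludes uniform guarantees, but it leaves room for convergence at each fixed distribution. The following is a finite-sample counterpart of the theorems of Chang & Geman (2015) and Chang (2020).

**Theorem 5.** *Let $\mathcal X=\mathbf R^d$ and $m,n\ge2$. There are rules $A_N$, $N\ge2$, such that $A_N$ is coherent for $(n,N)$ and $\mathrm{Err}_P(A_N)$ converges to the Bayes error rate for every $P$. If the signals of $P_1,\dots,P_n$ are not all equal, the gap of $A_N$ is strictly positive for all large $N$.*

## 4. DISCUSSION

The order between CSV and RCV is automatic under perfect training. In finite samples it is a strong restriction on the learning rule. For rules that learn thresholds without distributional assumptions, the expected gap can be negative, so it cannot serve as a divergence between studies. It can be made nonnegative without losing consistency, and the price in sample size falls as studies accumulate.

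Our theorems concern the sign of the expected gap. They do not say that reversals are large, and the rules of Theorem 4 are not proposed for practical use.

Several questions remain open. We have not determined the leading constant in the exponent $\Theta(1/n)$, or whether the dependence on $\log|\mathcal X|$ in Theorem 4 is needed. We also do not know whether every class of finite Littlestone dimension can be learned coherently once $n$ is large enough.

## APPENDIX

Throughout, $C$ denotes absolute constants that may change between occurrences, and $\mathrm{av}_j$ is the average over $j=1,\dots,n$. The norm $\|\cdot\|$ of a signed measure is its total variation, so a probability measure has norm one.

Let $\psi(z_0;z_1,\dots,z_k)$ be the probability that the rule trained on $z_1,\dots,z_k$ classifies $z_0=(x_0,y_0)$ correctly, minus $1/m$. Let $\Psi(Q_0;Q_1,\dots,Q_k)$ be the integral of $\psi$ against a product of signed measures. Then $\Psi$ is multilinear and $|\Psi|\le\prod_i\|Q_i\|$. It vanishes when $Q_0$ is uninformative.

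Let $J_0$ be the study of a random test observation, and let $J_1,\dots,J_k$ be the studies of the corresponding training observations. Under RCV, these $k+1$ observations are drawn without replacement from the pool. Under CSV, $J_0$ is uniform and the training observations are a random ordering of the other studies. Writing $E_R$ and $E_C$ for the two expectations, we have

$$\Gamma_A=(E_R-E_C)\,\Psi(P_{J_0};P_{J_1},\dots,P_{J_k}).\tag{1}$$

Under both laws each $J_i$ is uniform, and $J_1,\dots,J_k$ are exchangeable given $J_0$. We may therefore symmetrize $\psi$ in its training arguments when convenient.

Let $h_1,\dots,h_n$ be vectors in a Hilbert space with sum zero, and put $w=\mathrm{av}_j|h_j|^2$. Direct counting gives

$$E_R\langle h_{J_0},h_{J_1}\rangle=E_R\langle h_{J_1},h_{J_2}\rangle=-\frac w{nN-1},$$

$$E_C\langle h_{J_0},h_{J_1}\rangle=-\frac w{n-1},\qquad E_C\langle h_{J_1},h_{J_2}\rangle=\frac{(N^2-k)w}{k(k-1)}.$$

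With $\chi=n(N-1)/\{(n-1)(nN-1)\}\ge1/(2n)$, it follows that

$$(E_R-E_C)\langle h_{J_0},h_{J_1}\rangle=\chi w,\qquad(E_R-E_C)\langle h_{J_1},h_{J_2}\rangle=-\frac{N}{k-1}\chi w.\tag{2}$$

Given $P$ and an uninformative $U$, define

$$Q_{t,u}=(1-u)U+uU_P+ts_P,\qquad B_P(t,u)=\Psi(s_P;Q_{t,u},\dots,Q_{t,u}).$$

On the triangle $0\le t\le u\le1$, the measure $Q_{t,u}=(1-u)U+(u-t)U_P+tP$ is a probability, and

$$B_P(t,u)=1-1/m-\mathrm{Err}_P(A;Q_{t,u}).$$

The polynomials $B_P$ have degree at most $k$ and are bounded by one on the triangle. Hence they form a relatively compact family.

**Lemma 1.** *Let $A$ be coherent and let $B=B_P$. For all real $\alpha,\beta$, with $\partial=\alpha\partial_t+\beta\partial_u$,*

$$t\,\partial^2B\le\kappa\,\alpha\,\partial B\qquad\text{on }0\le t\le u\le1.\tag{3}$$

*Proof.* Take $\psi$ symmetric. Fix an interior point of the triangle, and put $Q=Q_{t,u}$ and $h=\alpha s_P+\beta(U_P-U)$. For small $z$, use the studies $Q+zh,\ Q-zh,\ Q,\dots,Q$. By (1) and (2), their gap is

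$$\frac{2\chi k}{n}\Big\{\Psi(h;h,Q,\dots,Q)-\frac N2\Psi(Q;h,h,Q,\dots,Q)\Big\}z^2+O(z^3).$$

The expression in braces must be nonnegative. Only the signal matters in the first argument of $\Psi$, so

$$\Psi(h;h,Q,\dots,Q)=\frac{\alpha\,\partial B}{k},\qquad\Psi(Q;h,h,Q,\dots,Q)=\frac{t\,\partial^2B}{k(k-1)}.$$

Since $2(k-1)/N=\kappa$, this proves (3) in the interior. Continuity gives the boundary. ■

Inequality (3) also holds for every limit of the polynomials $B_P$.

**Lemma 2.** *Let $B\ne0$ be a polynomial satisfying (3), and let $a(u)t^j$ be its term of lowest degree in $t$. Then $a(0)\ne0$. If $j=1$, then $a(0)>0$.*

*Proof.* Fix $u\in(0,1)$. In (3), replace $\alpha$ by $t\alpha$, divide by $t^{j+1}$, and let $t\downarrow0$. This gives

$$j(\kappa+1-j)\,a\,\alpha^2+(\kappa-2j)\,a'\alpha\beta-a''\beta^2\ge0\qquad\text{for all }\alpha,\beta.\tag{4}$$

Hence $(\kappa-2j)^2(a')^2\le4j(j-\kappa-1)\,aa''$.

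Suppose $a$ has a zero of order $i\ge1$ at $0$. Divide the last inequality by $u^{2i-2}$ and let $u\downarrow0$. We obtain

$$(\kappa-2j)^2\,i\le4j(j-\kappa-1)(i-1)\le(\kappa-2j)^2(i-1),$$

because $4j(j-\kappa-1)=(\kappa-2j)^2-\kappa^2-4j$. Thus $\kappa=2j$. But $\kappa/2=n-1-1/N$ is not an integer, which is a contradiction.

If $j=1$, then (4) with $\beta=0$ gives $\kappa a\ge0$. Since $\kappa>0$, we get $a(0)>0$. ■

**Proof of Theorem 1.** Fix a finitely supported uninformative $U$. Put $\nu_x=(\delta_{(x,1)}-\delta_{(x,-1)})/2$. For $0\le j\le k$, let $T_j(x_0,\dots,x_j)$ be the average of

$$\Psi(\nu_{x_0};\nu_{x_1},\dots,\nu_{x_j},U,\dots,U)$$

over all permutations of $x_0,\dots,x_j$, with $\psi$ symmetric. Then $|T_j|\le1$.

If $P$ is the law of $(X,f(X))$ with $X\sim\mu$, then $s_P=\int f(x)\nu_x\,d\mu(x)$. Therefore

$$B_P(t,0)=\sum_{j=0}^k\binom kj t^j\,E\{f(X_0)\cdots f(X_j)\,T_j(X_0,\dots,X_j)\},\tag{5}$$

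where the $X_i$ are independent with law $\mu$. The functions $T_j$ do not depend on $P$.

Fix an integer $L$. Colour each $(j+1)$-element subset of $\mathcal X$ by $\lfloor LT_j\rfloor$. Start with the points of a sufficiently long system of thresholds, and apply the finite Ramsey theorem for $j=0,\dots,k$ in turn. This leaves $2L$ points on which each $T_j$ varies by at most $1/L$ over tuples of distinct points.

Let $\mu$ be uniform on these points. Choose $f\in\mathcal H$ equal to $-1$ on the first $L$ and $+1$ on the last $L$. Call the resulting realizable distribution $P_L$.

The product $f(X_0)\cdots f(X_j)$ has mean zero, so we may subtract a constant from $T_j$ in (5). The probability that two of the $X_i$ coincide is at most $(k+1)^2/(2L)$. Each expectation in (5) is therefore at most $\{1+(k+1)^2\}/L$ in absolute value.

Let $L\to\infty$ along a subsequence on which $B_{P_L}$ converges to a polynomial $B$. Then $B$ satisfies (3), and $B(t,0)=0$ identically. Lemma 2 forces $B=0$. Along this subsequence,

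$$\tfrac12-\mathrm{Err}_{P_L}(A)=B_{P_L}(1,1)\longrightarrow0.\qquad■$$

**Proof of Proposition 1.** Suppose a polynomial $b$ satisfies $tb''\le\kappa b'$ on $(0,1)$. Then $t^{-\kappa}b'$ is nonincreasing, so $b$ is a concave function of $t^{\kappa+1}$. Thus

$$b(t)\ge t^{\kappa+1}b(1)+(1-t^{\kappa+1})b(0).\tag{6}$$

By (3) with $\alpha=\beta=1$, this applies to $b(t)=B_P(t,t)$. Since $Q_{t,t}=(1-t)U+tP$, the proposition follows. ■

**Proof of Theorem 2.** Suppose $\mathcal H$ has margin $\gamma$. Use the rule whose mean prediction at $x$ is $y_1\langle\Phi(x_1),\Phi(x)\rangle$. With $\zeta(P)=E_P\{Y\Phi(X)\}$, we have

$$\Psi(Q_0;Q_1,\dots,Q_k)=\tfrac12\langle\zeta(Q_0),\zeta(Q_1)\rangle$$

for probability measures $Q_i$. The rule is coherent by (1) and (2). For realizable $P$ we have $|\zeta(P)|\ge\gamma$, so its error is at most $(1-\gamma^2)/2$.

Conversely, let $A$ be coherent with error at most $1/2-c$ on all realizable distributions, where $c>0$. Consider the rule that flips all training labels, runs $A$, and flips the prediction. It has the same two properties, and so does its equal mixture with $A$. Replace $A$ by this mixture. Then every $B_P$ is odd in $t$.

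Fix $U$ and $T_1$ as in the proof of Theorem 1. Let $B$ lie in the closure of the family of $B_P$ with $P$ realizable and finitely supported. By (3) with $\beta=0$, inequality (6) applies to $B(t,1)$ and gives $B(t,1)\ge ct^{\kappa+1}$. Here $\kappa+1<3$ and $B$ is odd, so $B$ has a nonzero term of degree one in $t$. Lemma 2 gives $\partial_tB(0,0)>0$.

By compactness and (5), there is $\gamma>0$ such that

$$E\{f(X_0)f(X_1)T_1(X_0,X_1)\}\ge\gamma^2\tag{7}$$

for all $f\in\mathcal H$ and all finitely supported $\mu$.

For an arbitrary sign function $f$, the left side of (7) is still nonnegative, by oddness and Lemma 2. Hence $T_1$ is positive semidefinite. Write $T_1(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $|\Phi|\le1$. By (7), the closed convex hull of $\{f(x)\Phi(x):x\in\mathcal X\}$ is at distance at least $\gamma$ from zero. Its point of least norm, normalized, is the required $w_f$. ■

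**Proof of Theorem 3.** Let $P$ have marginal $\mu$. Put $U=U_P$, $\varphi(x)=E(Y\mid X=x)$, and $\xi(S)=\int\varphi(x)g(S;x)\,d\mu(x)$. The training sample from $(1-t)U+tP$ has density

$$\ell_t=\prod_{i=1}^k\{1+ty_i\varphi(x_i)\}$$

with respect to $U^k$. Thus $1-2\,\mathrm{Err}_P\{A;(1-t)U+tP\}=E_U(\ell_t\xi)$. Proposition 1 gives

$$t^{\kappa+1}\{1-2\,\mathrm{Err}_P(A)\}\le E_U\{(\ell_t-c)\xi\},\qquad c=1-t^{\kappa+1}\in[0,1].$$

Take $t=k^{-1/2}$. Then $E_U(\ell_t-c)^2\le E_U\ell_t^2\le(1+t^2)^k\le e$. By the Cauchy–Schwarz inequality,

$$1-2\,\mathrm{Err}_P(A)\le R\,(E_U\xi^2)^{1/2}.\tag{8}$$

For (a), the ball in question is

$$\mathcal W=\big\{x\mapsto E_U[a(S)g(S;x)]:E_Ua^2\le R^2\big\}.$$

The right side of (8) equals $\sup_{w\in\mathcal W}\int\varphi w\,d\mu$. The hypothesis therefore gives

$$\int\varphi f\,d\mu-\sup_{w\in\mathcal W}\int\varphi w\,d\mu\le2\epsilon\qquad\text{whenever }|\varphi|\le1.$$

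By the Hahn–Banach theorem, the supremum of the left side over $\varphi$ is the $L^1(\mu)$-distance from $f$ to the convex set $\mathcal W$.

For (b), let $\xi_i$ correspond to $\varphi=f_i$. Bessel's inequality gives $\sum_i\xi_i^2\le1$. Hence $E_U\xi_i^2\le1/M$ for some $i$, and (8) applies. ■

**Proof of Theorem 4.** We construct a rule with excess error at most $7\epsilon$, which suffices after rescaling $\epsilon$. Step 1 proves the inequality for exactly known weights, with a surplus. Step 2 uses that surplus to absorb the effects of sampling, up to an exponentially small additive term. Steps 3 and 4 remove this term.

*Step 1: exponential weights at a random temperature.*

Identify the labels with $\mathbf Z_m$. Let $F$ be the list of the $D=mM$ classifiers $f+c$, with $f\in\mathcal H$ and $c\in\mathbf Z_m$. For $G\subseteq F$ and $\lambda\ge1$, let $\pi(r)=\pi_{G,\lambda}(r)$ be the probability vector supported on $G$ and proportional there to $e^{\lambda r_f}$. Write $\sigma_r^2(v)$ for the variance of $v_f$ when $f\sim\pi(r)$.

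Let $p_j\in[0,1]^F$ list the accuracies of these classifiers under $P_j$. Put $p=\mathrm{av}_jp_j$ and $q_j=(np-p_j)/(n-1)$, so that $\mathrm{av}_jq_j=p$. Define

$$\gamma_{G,\lambda}=\langle p,\pi(p)\rangle-\mathrm{av}_j\langle p_j,\pi(q_j)\rangle,$$

$$I_{G,\lambda}=\mathrm{av}_j\langle q_j-p,\pi(q_j)-\pi(p)\rangle=\lambda\,\mathrm{av}_j\int_0^1\sigma^2_{p+t(q_j-p)}(q_j-p)\,dt.\tag{9}$$

Thus $\gamma_{G,\lambda}$ is the gap under perfect training, and $I_{G,\lambda}\ge0$.

Set

$$\lambda_0=\frac{\log D}{\epsilon},\qquad e^L=D^{2/(n-1)}(C_0\lambda_0)^2,\qquad\Lambda=\lambda_0e^L.$$

For a large absolute constant $C_0$, we have $L\ge4$ and

$$e^{(n-1)L}\ge8n^2LD^2/\epsilon.\tag{10}$$

Choose $(G,\lambda)$ at random as follows.

- With probability $1-\epsilon$, take $G=F$ and draw $\lambda$ from $[\lambda_0,\Lambda]$ with density proportional to $w(\lambda)=\lambda^{-n}\log(\lambda/\lambda_0)$.
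- With probability $\epsilon$, let $G$ be a uniformly random pair and take $\lambda=\Lambda$.

We claim that for all studies,

$$E\big(\gamma_{G,\lambda}-I_{G,\lambda}/L\big)\ge0.\tag{11}$$

First let $G=F$, and put

$$\Delta(\lambda)=\mathrm{av}_j\log\sum_fe^{\lambda q_{jf}}-\log\sum_fe^{\lambda p_f}.$$

Convexity gives $0\le\Delta\le\lambda I$. The identity $p_j=q_j-n(q_j-p)$ gives $\gamma=nI-\Delta'$. Since $w(\lambda_0)=0$, integration by parts yields

$$\int w\gamma\,d\lambda=\int(nwI+w'\Delta)\,d\lambda-w(\Lambda)\Delta(\Lambda).$$

The integrand on the right is at least $wI/L$. This is clear where $w'\ge0$. Elsewhere it is at least $(nw+\lambda w')I=\lambda^{-n}I\ge wI/L$. Also,

$$\int w\,d\lambda=\lambda_0^{1-n}\int_0^Lze^{-(n-1)z}\,dz\ge\frac{\lambda_0^{1-n}}{4n^2}.$$

Consequently, by (10), the first case contributes to (11) at least

$$-4n^2Le^{-(n-1)L}I_{F,\Lambda}\ge-\frac{\epsilon}{2D^2}I_{F,\Lambda}.\tag{12}$$

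Now let $G=\{f,f'\}$ and $\lambda=\Lambda$. Put $x=p_f-p_{f'}$, $x_j=q_{jf}-q_{jf'}$, and $g(z)=\tanh(\Lambda z/2)$. We may assume $x\ge0$. Then

$$2I=\mathrm{av}_j(x_j-x)\{g(x_j)-g(x)\},$$

$$2\gamma=2(n-1)I-\mathrm{av}_j\,x\{g(x_j)-g(x)-g'(x)(x_j-x)\}.$$

The function $g$ is odd, is concave on $[0,\infty)$, and satisfies $xg'(x)\le g(x)$. It therefore lies below its tangent at $x$ throughout $[-x,\infty)$. So a term of the last average is nonpositive when $x_j\ge-x$. When $x_j<-x$, the term is at most

$$g(x)(x-x_j)\le\tfrac12\{g(x)-g(x_j)\}(x-x_j).$$

Hence $\gamma\ge(n-\frac32)I\ge I/2$, and $\gamma-I/L\ge I/4$.

A variance under $\pi$ equals $\sum_{\{f,f'\}}\pi_f\pi_{f'}(v_f-v_{f'})^2$. Renormalizing $\pi$ on a pair can only increase $\pi_f\pi_{f'}$. By (9), $I_{F,\Lambda}\le\sum_{|G|=2}I_{G,\Lambda}$. There are at most $D^2/2$ pairs, so the second case contributes at least $\epsilon I_{F,\Lambda}/(2D^2)$. Together with (12), this proves (11).

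*Step 2: estimating the weights.*

Fix $(G,\lambda)$. Let $\pi^{(l)}(r)$ be the $l$th derivative of $\pi$ divided by $l!$, viewed as a symmetric multilinear map. For real $r$ and complex $\zeta$ with $\|\zeta\|_\infty\le1/(2\lambda)$, the map $\pi(r+\zeta)$ is holomorphic, and

$$|\pi_f(r+\zeta)|\le\frac{e^{1/2}}{2-e^{1/2}}\,\pi_f(r)\le5\pi_f(r).$$

Cauchy's formula on the polydisc with radii $1/(2\lambda l\|v_i\|_\infty)$ gives

$$|\pi_f^{(l)}(r)[v_1,\dots,v_l]|\le5\pi_f(r)(2e\lambda)^l\prod_i\|v_i\|_\infty.\tag{13}$$

We also need a bound in terms of variances. The second derivative of $\pi_f$ at $r+\zeta$ is

$$\lambda^2\pi_f(r+\zeta)\{(v_{1f}-Ev_1)(v_{2f}-Ev_2)-\mathrm{Cov}(v_1,v_2)\},$$

where the moments use the complex weights $\pi(r+\zeta)$. This expression is unchanged if we centre $v_1,v_2$ under $\pi(r)$. After centring, Cauchy–Schwarz bounds its $\ell_1$ norm by $C\lambda^2\sigma_r(v_1)\sigma_r(v_2)$. Cauchy's formula in the other directions gives, for $l\ge2$,

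$$\|\pi^{(l)}(r)[v_1,\dots,v_l]\|_1\le(C\lambda)^l\sigma_r(v_1)\sigma_r(v_2)\prod_{i\ge3}\|v_i\|_\infty.\tag{14}$$

Take $K$ disjoint batches of $b=\lfloor k/K\rfloor$ training observations, where $K\ge2$ is chosen in Step 4. Assume for now that

$$b\ge C_1n^2\Lambda^3(L+K)\tag{15}$$

for a large absolute constant $C_1$. Let $v_1,\dots,v_K\in[0,1]^F$ be the vectors of empirical accuracies in the batches. For a centre $c\in[0,1]^F$, define

$$T_c=\sum_{l=0}^K\frac{(K-l)!}{K!}\sum_{i_1,\dots,i_l\text{ distinct}}\pi^{(l)}(c)[v_{i_1}-c,\dots,v_{i_l}-c].$$

Put $\theta=c_0/\lambda$, where $c_0$ is a small absolute constant. If $\max_i\|v_i-v_1\|_\infty\le2\theta$, the rule $A_{G,\lambda}$ draws a classifier from $T_{v_1}$. This is a probability vector: its entries sum to one, and they are nonnegative by (13). Otherwise the rule draws from $\pi(v_1)$.

The derivative of $T_c$ with respect to $c$ in a direction $h$ telescopes to

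$$(K+1)\,\pi^{(K+1)}(c)[h,v_1-c,\dots,v_K-c].$$

Integrate this from $c$ to $v_1$ and use (13). It follows that $\|T_{v_1}-T_c\|_1\le2^{-K}$ whenever $\max_i\|v_i-c\|_\infty\le\theta$.

Under RCV take $c=p$. Under CSV, given $J_0=j$, take $c=q_j$. Let $d_i$ be the conditional mean of $v_i-c$ given all the study indices. Apply Hoeffding's (1963) inequality for sampling without replacement to $d_i$, and his inequality for independent variables conditionally to $v_i-c-d_i$. Outside an event of probability at most $4DKe^{-b\theta^2/2}$, all $\|d_i\|_\infty$ and $\|v_i-c\|_\infty$ are at most $\theta$.

By (13), the sum of the $\ell_1$ norms of the terms in $T_c$ never exceeds $(C\lambda)^K$. The same holds with $d_i$ in place of $v_i-c$. By (15), the exceptional event therefore contributes at most $C2^{-K}$ to each expectation below. In particular, we may replace the output distribution by $T_c$ at a cost of $C2^{-K}$ in expected accuracy.

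Given the study indices, the batches and the test observation are independent. By multilinearity we may then replace $v_i-c$ by $d_i$, and the test accuracy vector by $p_{J_0}$. Put $V(c)=\mathrm{av}_j\sigma_c^2(p_j-p)$. The terms of the expansion contribute as follows.

- The terms with $l=0$ contribute exactly $\gamma_{G,\lambda}$ to the gap.
- The term with $l=1$ has mean zero under CSV. Under RCV we have $E(d_i\mid J_0)=-(p_{J_0}-p)/(nN-1)$, so its mean is $-\lambda V(p)/(nN-1)$.
- When all $\|d_i\|_\infty\le\theta$, (14) bounds the terms with $l\ge2$ in total by $C\lambda^2K^{-1}\sum_i\sigma_c^2(d_i)$. Each batch is a simple random sample from $n$ or $n-1$ of the studies, so $E\sigma_c^2(d_i)\le2V(c)/b$. Under CSV this expectation is conditional on $J_0$.

Thus

$$|\Gamma_{A_{G,\lambda}}-\gamma_{G,\lambda}|\le\frac{C\lambda^2}{b}\{V(p)+\mathrm{av}_jV(q_j)\}+C2^{-K}.\tag{16}$$

We bound both variances by $I=I_{G,\lambda}$. For $0\le t\le1/\lambda$ we have $\pi(p+t(q_j-p))\ge e^{-2}\pi(p)$. Since $p_j-p=-(n-1)(q_j-p)$, equation (9) gives $V(p)\le e^2n^2I$.

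Next,

$$\pi_f(q_j)\le2\pi_f(p)+2\Big\{\sqrt{\pi_f(q_j)}-\sqrt{\pi_f(p)}\Big\}^2.$$

The sum over $f$ of the squared differences is at most the symmetrized Kullback–Leibler divergence, which equals $\lambda\langle q_j-p,\pi(q_j)-\pi(p)\rangle$. After centring under $\pi(p)$, the entries of $p_i-p$ are at most $2$ in absolute value. Hence $\mathrm{av}_jV(q_j)\le2V(p)+8\lambda I$.

By (15), the right side of (16) is at most $I/L+C2^{-K}$. Let $A_0$ run $A_{G,\lambda}$ with $(G,\lambda)$ drawn as in Step 1. Then (11) gives

$$\Gamma_{A_0}\ge-C2^{-K}\qquad\text{for all studies.}\tag{17}$$

When all studies equal $P$, the $d_i$ vanish. The expected accuracy of $A_{G,\lambda}$ is then within $C2^{-K}$ of $\langle p,\pi(p)\rangle$. For $G=F$, this quantity is at least $\max_fp_f-(\log D)/\lambda$. Therefore

$$\mathrm{Err}_P(A_0)\le\min_{f\in\mathcal H}\mathrm{Err}_P(f)+2\epsilon+C2^{-K}.\tag{18}$$

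Finally, $A_0$ commutes with cyclic shifts of the labels. Its prediction is therefore uniform when every training observation has an uninformative law. For this rule,

$$\Psi(\,\cdot\,;U_1,\dots,U_k)=0\qquad\text{for all uninformative }U_1,\dots,U_k.\tag{19}$$

*Step 3: from an additive bound to a quadratic bound.*

Write $P_j=U_j+s_j$, where $s_j$ is the signal, and use bars for averages over $j$. Put

$$a=\max_j\|s_j-\bar s\|,\qquad a'=\max_j\|U_j-\bar U\|,\qquad\omega=a+\|\bar s\|a'.$$

Let $\rho=\epsilon/(m|\mathcal X|)$ and $0<\tau\le\rho/2$. Suppose $K$ is large enough that (17) gives $\Gamma_{A_0}\ge-\tau^9$. We claim that

$$\Gamma_{A_0}\ge-Ck^4\tau\omega^2\qquad\text{whenever all }P_j(x,y)\ge\rho.\tag{20}$$

We use the following fact twice. If $\phi(0)=\phi'(0)=0$ and $T\ge1$, then

$$\phi(1)\ge\frac{\phi(T)}{T^2}-\frac{T-1}{6}\sup_{[0,T]}|\phi'''|.\tag{21}$$

It follows by differentiating $\phi(t)/t^2=\int_0^1(1-z)\phi''(zt)\,dz$.

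First suppose only that all $P_j(x,y)\ge\rho/2$, and put $s^*=\max_j\|s_j\|$. If $s^*=0$, the gap is zero. Otherwise let $\phi(t)$ be the gap at the studies $U_j+ts_j$, and take $T=\max(1,\tau^3/s^*)$. These are probability measures for $0\le t\le T$. By (1) and (19), $\phi(0)=\phi'(0)=0$. Multilinearity gives $|\phi'''|\le Ck^3(s^*)^3$. Thus (21) yields

$$\Gamma_{A_0}\ge-Ck^3\tau^3(s^*)^2.\tag{22}$$

Now suppose all $P_j(x,y)\ge\rho$, and put $\eta=a+a'$. If $\eta=0$, the gap is zero. Otherwise let $\phi(t)$ be the gap at the studies $\bar P+t(P_j-\bar P)$, and take $T=\max(1,\tau/\eta)$. Their entries are at least $\rho/2$ for $0\le t\le T$. Each $J_i$ is uniform under both designs, so $\phi(0)=\phi'(0)=0$. By (22),

$$\phi(T)/T^2\ge-Ck^3\tau^3(\|\bar s\|/T+a)^2\ge-Ck^3\tau\omega^2.$$

This proves (20) if $T=1$.

If $T>1$, use (19) to write

$$\Psi(P_{J_0};P_{J_1},\dots,P_{J_k})=\sum_{i=1}^k\Psi(s_{J_0};U_{J_1},\dots,U_{J_{i-1}},s_{J_i},P_{J_{i+1}},\dots,P_{J_k}).$$

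Apply this identity along the path, where every argument is affine in $t$. The two signal arguments have norm at most $\|\bar s\|+Ta$ and derivatives of norm at most $a$. The other arguments have norm one and derivatives of norm at most $\eta$. Since $T\eta=\tau\le1$,

$$|\phi'''|\le Ck^4\eta\{a+(\|\bar s\|+Ta)\eta\}^2\le Ck^4\eta\,\omega^2.$$

Now (21) proves (20).

*Step 4: removing the remaining deficit.*

Put $\beta=1/(264n^3)$. Define a rule $A_1$ from the first three training observations. At $x=x_1$ it predicts $y_1$ with probability $1-\beta\,\mathbf 1\{x_2=x_3\}$. In all other cases it guesses uniformly.

Let $\mu_j$ be the feature marginal of $P_j$. With Euclidean inner products and norms $|\cdot|$,

$$\Gamma_{A_1}=(E_R-E_C)\big[\langle s_{J_0},s_{J_1}\rangle\{1-\beta\langle\mu_{J_2},\mu_{J_3}\rangle\}\big].$$

Put $w_s=\mathrm{av}_j|s_j-\bar s|^2$ and $w_\mu=\mathrm{av}_j|\mu_j-\bar\mu|^2$. By (2), the part without $\beta$ is at least $w_s/(2n)$. Expand the other part in powers of $s_j-\bar s$.

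- The constant term contributes at least $\beta|\bar s|^2w_\mu/(2n^2)$, by (2).
- In the linear terms we may subtract $|\bar\mu|^2$ from $\langle\mu_{J_2},\mu_{J_3}\rangle$. They are then bounded in total by $8\beta|\bar s|\sqrt{w_sw_\mu}$.
- The quadratic term is bounded by $2\beta w_s$.

Since $8|\bar s|\sqrt{w_sw_\mu}\le|\bar s|^2w_\mu/(4n^2)+64n^2w_s$, we obtain

$$\Gamma_{A_1}\ge\frac{w_s}{4n}+\frac{\beta|\bar s|^2w_\mu}{4n^2}\ge\frac{\omega^2}{Cn^6m|\mathcal X|^2}.\tag{23}$$

The final rule $A$ runs $A_1$ with probability $\epsilon$. Otherwise it replaces each training observation, independently with probability $\epsilon$, by a draw from the uniform law $U_*$ on $\mathcal X\times\mathbf Z_m$, and then runs $A_0$.

Write $P'=(1-\epsilon)P+\epsilon U_*$. Because $\Psi(P';\cdots)=(1-\epsilon)\Psi(P;\cdots)$,

$$\Gamma_A(P_1,\dots,P_n)=\Gamma_{A_0}(P_1',\dots,P_n')+\epsilon\,\Gamma_{A_1}(P_1,\dots,P_n).$$

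The entries of $P_j'$ are at least $\rho$, and passing to the $P_j'$ does not increase $\omega$. Choose

$$\tau=\frac{c_1\epsilon}{k^4n^6m|\mathcal X|^2},\qquad K=\lceil C_2\log(1/\tau)\rceil,$$

with $c_1$ small and $C_2$ large absolute constants. Then (20) and (23) give

$$\Gamma_A\ge\frac{\epsilon\,\omega^2}{Cn^6m|\mathcal X|^2}.$$

So $A$ is coherent, and its gap is positive unless all signals agree.

Apply (18) to $P'$, with $C2^{-K}\le\epsilon$. It shows that $A_0$ trained on $P'$ has excess error at most $3\epsilon/(1-\epsilon)\le6\epsilon$ on $P$. Hence $A$ has excess error at most $7\epsilon$.

It remains to verify (15), for which $k\ge Cn^2\Lambda^3LK^2$ suffices. Using $n\le k$, we have

$$\Lambda^3\le CD^{6/(n-1)}\Big(\frac{\log D}{\epsilon}\Big)^9,\qquad L\le C\log\frac D\epsilon,\qquad K\le C\log\frac{km|\mathcal X|}{\epsilon}.$$

Since $k\ge N$ and $D=mM$, the assumed bound on $N$ implies this condition when the constant in the theorem is large enough. ■

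**Proof of Theorem 5.** Take nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathbf R^d$ that generate the Borel sets. Apply Theorem 4 with the cells of $\mathcal P_i$ as the feature space, all labelings of the cells as $\mathcal H$, and $\epsilon=1/(i+2)$. Let $N_1<N_2<\cdots$ exceed the respective sample size bounds.

For $N_i\le N<N_{i+1}$, let $A_N$ replace each feature by its cell in $\mathcal P_i$ and run the resulting rule. For $N<N_1$, let it guess uniformly. Every $A_N$ is coherent.

By martingale convergence of the conditional class probabilities, the least error of a classifier constant on the cells of $\mathcal P_i$ tends to the Bayes error rate. This proves consistency. If two signals differ, they differ on some cell and label of $\mathcal P_i$ for every large $i$. The last assertion then follows from Theorem 4. ■
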